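\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Lb}{\mathcal{L}_\beta}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\D}{\triangle}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Short Convergence Proof for the Accelerated Symmetric ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\small\bf Abstract}\vskip 1mm
Bai, Liang, Guo and Jing introduced an accelerated symmetric alternating direction method of multipliers (ADMM) for nonconvex separable problems. Their main theorem asserts asymptotic stationarity, convergence of the objective values and an $\mathcal{O}(1/k)$ bound on the squared residuals. We give a short proof of all three assertions. Four of the six updates reduce to two equations, after which descent follows from a difference of squares. No boundedness of the iterates, compactness argument or envelope function is needed, and the admissible parameter range becomes larger. The original proof uses three conditions that its statement omits. We state them and show by counterexamples that the theorem is false if any one of them is simply dropped.

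\vskip 3mm\noindent{\small\bf Keywords:} Nonconvex optimization, symmetric ADMM, extrapolation, complexity, counterexample

\noindent{\small\bf Mathematics Subject Classification (2020):} 65K05; 65Y20; 90C26
\bigskip

\section{Introduction}

This paper concerns the two-block problem
\begin{equation}\label{prob}
\min\left\{f(\x)+g(\y)\ |\ A\x+B\y=b,\ \x\in\R^m,\ \y\in\R^n\right\}.
\end{equation}
The data are $A\in\R^{l\times m}$, $B\in\R^{l\times n}$, $b\in\R^l$, a proper lower semicontinuous $f:\R^m\to(-\infty,+\infty]$, and a differentiable $g:\R^n\to\R$ whose gradient has Lipschitz constant $L_g>0$. Neither function has to be convex. A typical instance is sparse signal recovery with the $l_{1/2}$ penalty \cite{XCXZ}, where $f(\x)=\mu\sum_i|x_i|^{1/2}$, $g(\y)=\frac12\|\y-c\|^2$, $B=-I$ and $b=0$. Methods of ADMM type work block by block on the augmented Lagrangian
\[
\Lb(\x,\y,\lambda)=f(\x)+g(\y)-\langle\lambda,A\x+B\y-b\rangle+\frac{\beta}{2}\|A\x+B\y-b\|^2 .
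\]

For convex problems, two well-known variants are the relaxed ADMM of Eckstein and Bertsekas \cite{EB} and the symmetric ADMM of He et al.\ \cite{HLWY,HMY}, which moves the multiplier after each block. For nonconvex problems one usually bounds the dual step by the step in the smooth block and deduces that $\Lb$ decreases; see Li and Pong \cite{LP} and Gon\c{c}alves et al.\ \cite{GMM}. Symmetric variants are studied in \cite{JGCH,WLWH} and inertial ones in \cite{HPG,JDW}. Themelis and Patrinos \cite{TP} found tight penalty bounds for the relaxed ADMM without proximal or inertial terms.

Bai, Liang, Guo and Jing \cite{BLGJ} combined relaxation, a symmetric dual update and extrapolation in the following method.\footnote{A journal version appeared as \cite{BGLJS}. All our references and comments concern the arXiv text \cite{BLGJ}; we have not compared the two.}

\begin{algorithm}[TAS-ADM \cite{BLGJ}]\label{algo}\rm
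Take $w_0=(\x_0,\y_0,\lambda_0)$, $\x_{-1}=\x_0$, $\beta>0$, $G\succeq0$, $\gamma_k\in[0,\frac12)$ and $\tau,\alpha\in\R$. For $k=0,1,\dots$, compute $w_{k+1}=(\x_{k+1},\y_{k+1},\lambda_{k+1})$ by
\begin{subequations}
\begin{align}
\x_k^{md}&=\x_k+\gamma_k(\x_k-\x_{k-1}),\label{s1}\\
\x_{k+1}&\in\arg\min_{\x}\left\{\Lb(\x,\y_k,\lambda_k)+\tfrac12\|\x-\x_k^{md}\|_G^2\right\},\label{s2}\\
\lambda_{k+\frac12}&=\lambda_k-\tau\beta(A\x_{k+1}+B\y_k-b),\label{s3}\\
\x_{k+1}^{ad}&=\alpha A\x_{k+1}+(1-\alpha)(b-B\y_k),\label{s4}\\
\y_{k+1}&\in\arg\min_{\y}\left\{g(\y)-\langle\lambda_{k+\frac12},B\y\rangle+\tfrac\beta2\|\x_{k+1}^{ad}+B\y-b\|^2\right\},\label{s5}\\
\lambda_{k+1}&=\lambda_{k+\frac12}-\beta(\x_{k+1}^{ad}+B\y_{k+1}-b).\label{s6}
\end{align}
\end{subequations}
\end{algorithm}

Their main result \cite[Theorem 3.2]{BLGJ} says that $d(0,\partial\Lb(w_k))\to0$, that $f(\x_k)+g(\y_k)$ converges, and that the best squared residual among the first $k$ is $\mathcal{O}(1/k)$. The proof follows $\Lb$ through four successive updates, which produces cross terms in $\tau$ and $\alpha$ that cancel only at the end. It then argues that $\{w_k\}$ is bounded and applies lower semicontinuity at a limit point.

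Our proof treats \eqref{s3}--\eqref{s6} as one step. That step yields two equations, in which the intermediate variables are absent and $\tau,\alpha$ enter only through their sum. Its effect on $\Lb$ is then read off from the single identity \eqref{key}, and a telescoping sum gives the theorem. The range $0<\tau+\alpha<1$ of \cite{BLGJ} widens to $0<\tau+\alpha<2$, and the threshold for $\beta$ decreases.

The closest earlier argument is that of Themelis and Patrinos \cite{TP}. The difference of squares used below is the ADMM form of the computation behind their inequality (4.6), and our threshold for $\beta$ is their worst-case threshold. We claim neither as new. They reach ADMM through an equivalence with Douglas--Rachford splitting, the Douglas--Rachford envelope, regularity of proximal mappings and a case analysis. This yields finer bounds when more is known about the curvature of $g$, but it is carried out for $G=0$. Working in the original variables removes all these layers and covers every $G\succeq0$. Our estimate for the $\x$-step and our lower bound for $\Lb$ are standard and are reproved here; both occur in \cite{BLGJ}, and see also \cite[Lemma 1]{JDW} and \cite{LP}, respectively. Absorbing the first dual stepsize into a relaxation factor is known from the convex case, see \cite[Section 2]{AG}.

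One qualification is unavoidable: \cite[Theorem 3.2]{BLGJ} is false as printed. Its proof uses the following facts, which are not among its hypotheses:
\begin{itemize}
\item $\|B(\y_k-\y_{k-1})\|^2\ge\sigma_B\|\y_k-\y_{k-1}\|^2$, in Step 4 of \cite[Lemma 3.3]{BLGJ};
\item $(1-2\gamma_k)/2$ may be treated as a positive constant, in \cite[(18), (20)]{BLGJ};
\item $B\tr\lambda_0=\nabla g(\y_0)$, in \cite[(15)]{BLGJ} with $k=0$.
\end{itemize}
The first two become Assumption (A4) below. The third affects only the constants in the complexity bound. We add no other hypothesis.

Section \ref{sec2} fixes notation and records two elementary inequalities. Section \ref{sec3} contains the proof. Section \ref{sec4} gives a counterexample for each of the three omissions, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_G^2=v\tr Gv$, $\mathrm{Im}(B)$ for the range of $B$, and $d(v,\mathcal S)$ for the distance from $v$ to a set $\mathcal S$. For $B\ne0$, the least positive eigenvalue of $BB\tr$ is $\sigma_B$. When we speak of a sequence generated by Algorithm \ref{algo}, the subproblems are understood to have solutions, and any solutions may be selected.

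\begin{definition}{\rm\cite{RW}}
At a point $u$ where $F$ is finite, the Fr\'echet subdifferential $\widehat\partial F(u)$ consists of all $\xi$ with $F(v)\ge F(u)+\langle\xi,v-u\rangle+o(\|v-u\|)$. The limiting subdifferential $\partial F(u)$ consists of all limits of vectors $\xi_k\in\widehat\partial F(u_k)$ with $u_k\to u$ and $F(u_k)\to F(u)$.
\end{definition}

It is immediate that $\widehat\partial F\subset\partial F$, that $0\in\widehat\partial F$ at a minimizer, and that $\widehat\partial(F+p)=\widehat\partial F+\nabla p$ for differentiable $p$.

\begin{lemma}\label{lin}
If $u\in\R^l$ and $v\in\mathrm{Im}(B)$, then $\sqrt{\sigma_B}\,|\langle u,v\rangle|\le\|B\tr u\|\,\|v\|$. In particular, $\sqrt{\sigma_B}\,\|v\|\le\|B\tr v\|$.
\end{lemma}
\noindent{\bf Proof } By the singular value decomposition, $v=Bz$ for some $z$ with $\sqrt{\sigma_B}\|z\|\le\|v\|$. Apply the Cauchy--Schwarz inequality to $\langle B\tr u,z\rangle$. $\ \blacksquare$

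\begin{lemma}\label{taylor}
For all $\y,\y'$, we have $|g(\y')-g(\y)-\langle\nabla g(\y),\y'-\y\rangle|\le\frac{L_g}{2}\|\y'-\y\|^2$.
\end{lemma}
\noindent{\bf Proof } Integrate $\langle\nabla g(\y+t(\y'-\y))-\nabla g(\y),\y'-\y\rangle$ over $t\in[0,1]$. $\ \blacksquare$

\section{Theoretical Results}\label{sec3}

Let $\{w_k\}$ be generated by Algorithm \ref{algo}. Write $\D\x_k=\x_k-\x_{k-1}$, define $\D\y_k$ and $\D\lambda_k$ likewise, and put
\[
s=\tau+\alpha,\quad \rho=\frac{L_g}{\sigma_B},\quad r_k=A\x_k+B\y_k-b,\quad r_{k+\frac12}=A\x_{k+1}+B\y_k-b .
\]
Our assumptions are as follows.
\begin{itemize}
\item({\bf A1}) $B\ne0$, $b\in\mathrm{Im}(B)$ and $\mathrm{Im}(A)\subset\mathrm{Im}(B)$;
\item({\bf A2}) $0<s<2$ and $(1-\frac s2)\beta>\rho$;
\item({\bf A3}) $\underline L:=\inf_{\x,\y}\{f(\x)+g(\y)-\frac1{2L_g}\|\nabla g(\y)\|^2\}>-\infty$;
\item({\bf A4}) (i) $\|B\D\y_k\|^2\ge\sigma_B\|\D\y_k\|^2$ for all $k\ge1$, and (ii) $\bar\gamma:=\sup_k\gamma_k<\frac12$.
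\end{itemize}
Assumptions (A1) and (A3) are those of \cite{BLGJ}. In place of (A2), that paper requires $0<s<1$ and $\sqrt{1-s}\,\beta>\rho$, which is stronger because $\sqrt{1-s}<1-\frac s2$. Condition (A4)(i) is automatic when $B$ has full column rank, for instance when $B=-I$ as in the model problems of \cite{BLGJ}.

The first lemma is all that we use about \eqref{s3}--\eqref{s6}.

\begin{lemma}\label{two}
For every $k\ge0$,
\begin{equation}\label{rel}
B\tr\lambda_{k+1}=\nabla g(\y_{k+1}),\qquad \beta B\D\y_{k+1}+\D\lambda_{k+1}=-s\beta\,r_{k+\frac12}.
\end{equation}
\end{lemma}
\noindent{\bf Proof } In view of \eqref{s6}, the first equation is the optimality condition of \eqref{s5}. By \eqref{s4}, $\x_{k+1}^{ad}+B\y_{k+1}-b=\alpha r_{k+\frac12}+B\D\y_{k+1}$, so the second is the sum of \eqref{s3} and \eqref{s6}. $\ \blacksquare$

\medskip
Call $w_k$ \emph{compatible} if $B\tr\lambda_k=\nabla g(\y_k)$. Thus every $w_k$ with $k\ge1$ is compatible. Define
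\[
E_k=\Lb(w_k)+\frac{\gamma_k}{2}\|\D\x_k\|_G^2,\qquad
D_k=\Big(\frac12-\bar\gamma\Big)\|\D\x_k\|_G^2+\kappa\|B\D\y_k\|^2,
\]
\[
\kappa=(\beta+\rho)\Big(\frac{\beta-\rho}{s\beta}-\frac12\Big),\qquad
\eta=\frac1{2L_g}-\frac1{2\beta\sigma_B}.
\]
Both $\kappa$ and $\eta$ are positive by (A2).

\begin{lemma}\label{main}
Assume (A1)--(A4). If $w_k$ is compatible, then
\begin{align}
\|\D\lambda_{k+1}\|&\le\rho\|B\D\y_{k+1}\|,\label{dual}\\
E_{k+1}+D_{k+1}&\le E_k,\label{desc}\\
\underline L+\eta\|\nabla g(\y_k)\|^2&\le E_k.\label{low}
\end{align}
\end{lemma}
\noindent{\bf Proof } Put $u=B\D\y_{k+1}$ and $v=\D\lambda_{k+1}$. By \eqref{rel} and (A1), $v\in\mathrm{Im}(B)$ and $B\tr v=\nabla g(\y_{k+1})-\nabla g(\y_k)$. Lemma \ref{lin} and (A4)(i) give $\|v\|\le L_g\|\D\y_{k+1}\|/\sqrt{\sigma_B}\le\rho\|u\|$, which is \eqref{dual}.

Since $r_{k+1}=r_{k+\frac12}+u$, the definition of $\Lb$ gives
\begin{multline}\label{key}
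\Lb(w_{k+1})-\Lb(\x_{k+1},\y_k,\lambda_k)\\
=\big[g(\y_{k+1})-g(\y_k)-\langle\lambda_{k+1},u\rangle\big]+\frac\beta2\|u\|^2+\langle r_{k+\frac12},\beta u-v\rangle .
\end{multline}
Each equation in \eqref{rel} handles one term. By the first, $\langle\lambda_{k+1},u\rangle=\langle\nabla g(\y_{k+1}),\D\y_{k+1}\rangle$, so the bracket is at most $\frac\rho2\|u\|^2$ by Lemma \ref{taylor} and (A4)(i). By the second, the last term equals
\[
-\frac{\langle\beta u+v,\beta u-v\rangle}{s\beta}=\frac{\|v\|^2-\beta^2\|u\|^2}{s\beta}\le-\frac{\beta^2-\rho^2}{s\beta}\|u\|^2 .
\]
Hence \eqref{key} is at most $-\kappa\|u\|^2$. Next, comparing $\x_{k+1}$ with $\x_k$ in \eqref{s2}, we get
\begin{align*}
\Lb(\x_{k+1},\y_k,\lambda_k)&\le\Lb(w_k)-\frac12\|\D\x_{k+1}\|_G^2+\gamma_k\langle\D\x_{k+1},G\D\x_k\rangle\\
&\le E_k-\frac{1-\gamma_k}{2}\|\D\x_{k+1}\|_G^2 .
\end{align*}
Adding the two estimates proves \eqref{desc}, because $1-\gamma_k-\gamma_{k+1}\ge1-2\bar\gamma$.

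Finally, $r_k\in\mathrm{Im}(B)$, so Lemma \ref{lin} yields
\begin{equation}\label{pair}
|\langle\lambda_k,r_k\rangle|\le\frac{\|\nabla g(\y_k)\|\,\|r_k\|}{\sqrt{\sigma_B}}\le\frac{\|\nabla g(\y_k)\|^2}{2\beta\sigma_B}+\frac\beta2\|r_k\|^2 .
\end{equation}
Inserting this into $\Lb(w_k)\le E_k$ and using (A3) gives \eqref{low}. $\ \blacksquare$

\medskip
The following theorem contains the conclusions of both Theorem 3.1 and Theorem 3.2 of \cite{BLGJ}.

\begin{theorem}\label{thm}
Assume (A1)--(A4). For any starting point, the following statements hold.
\begin{itemize}
\item[(a)] The sum $S:=\sum_{k\ge1}\big(\|\D\x_k\|_G^2+\|\D\y_k\|^2+\|\D\lambda_k\|^2\big)$ is finite. In particular its terms tend to zero, and the smallest of the first $k$ terms is at most $S/k$.
\item[(b)] $\lim_{k\to\infty}d(0,\partial\Lb(w_{k+1}))=0$.
\item[(c)] The sequences $\{\Lb(w_k)\}$ and $\{f(\x_k)+g(\y_k)\}$ converge to the same finite limit.
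\item[(d)] Let $C_0=\Lb(w_0)-\underline L$, and suppose that $w_0$ is compatible or that $C_0>0$. There are $\zeta_1,\zeta_2,\zeta_3>0$, independent of $k$, such that for every $k\ge1$ some $j\in\{1,\dots,k\}$ satisfies
\begin{equation}\label{rate}
\|\D\x_j\|_G^2\le\frac{C_0}{\zeta_1(k+1)},\quad
\|\D\y_j\|^2\le\frac{C_0}{\zeta_2(k+1)},\quad
\|\D\lambda_j\|^2\le\frac{C_0}{\zeta_3(k+1)}.
\end{equation}
For compatible $w_0$ one can take $\zeta_1=\frac{1-2\bar\gamma}{4}$, $\zeta_2=\frac{\kappa\sigma_B}{2}$ and $\zeta_3=\frac{\kappa}{2\rho^2}$.
\end{itemize}
\end{theorem}
\noindent{\bf Proof } (a) By \eqref{desc} and \eqref{low}, the finite numbers $E_1,E_2,\dots$ decrease to a finite limit, $\sum_kD_k<\infty$, and $\{\nabla g(\y_k)\}$ is bounded. Now (A4) and \eqref{dual} give $S<\infty$.

(b) By (a) and \eqref{rel}, both $r_{k+\frac12}$ and $r_{k+1}=r_{k+\frac12}+B\D\y_{k+1}$ tend to zero. The optimality condition of \eqref{s2} is
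\begin{equation}\label{opt}
A\tr(\lambda_k-\beta r_{k+\frac12})-G(\D\x_{k+1}-\gamma_k\D\x_k)\in\widehat\partial f(\x_{k+1}).
\end{equation}
Adding the gradient of the smooth part of $\Lb$ and using \eqref{rel}, we see that $\partial\Lb(w_{k+1})$ contains
\[
\Big(A\tr(\beta B\D\y_{k+1}-\D\lambda_{k+1})-G(\D\x_{k+1}-\gamma_k\D\x_k),\ \ \beta B\tr r_{k+1},\ \ -r_{k+1}\Big).
\]
This vector tends to zero by (a), since $\|Gz\|\le\|G\|^{1/2}\|z\|_G$.

(c) By (a), $E_k-\Lb(w_k)\to0$. Moreover, $\Lb(w_k)-f(\x_k)-g(\y_k)=\frac\beta2\|r_k\|^2-\langle\lambda_k,r_k\rangle$. This tends to zero by the first inequality in \eqref{pair}, as $r_k\to0$ and $\{\nabla g(\y_k)\}$ is bounded.

(d) We may assume $C_0<\infty$. If $w_0$ is compatible, then \eqref{desc} also holds for $k=0$, and $E_0=\Lb(w_0)$. Thus $D_1+\dots+D_k\le C_0$, and some $D_j$ is at most $C_0/k\le2C_0/(k+1)$. With (A4) and \eqref{dual}, this gives \eqref{rate} with the stated constants. If instead $C_0>0$, then (a) gives \eqref{rate} with $\zeta_1=\zeta_2=\zeta_3=C_0/(2S+1)$. $\ \blacksquare$

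\begin{remark}\rm
Every accumulation point $w_*$ of $\{w_k\}$ is stationary for \eqref{prob}. Indeed, let $w_{k+1}\to w_*$ along a subsequence. Along it, (a) gives $(\y_k,\lambda_k)\to(\y_*,\lambda_*)$ and $\|\x_*-\x_k^{md}\|_G\to0$. Comparing $\x_{k+1}$ with $\x_*$ in \eqref{s2} yields $\limsup f(\x_{k+1})\le f(\x_*)$. By lower semicontinuity and (c), $f(\x_{k+1})\to f(\x_*)<\infty$. Taking limits in \eqref{opt} and \eqref{rel} gives $A\tr\lambda_*\in\partial f(\x_*)$, $B\tr\lambda_*=\nabla g(\y_*)$ and $A\x_*+B\y_*=b$.
\end{remark}

\begin{remark}\label{survive}\rm
Parts of the theorem survive without (A4). If $g$ is convex, (A4)(i) can be dropped, provided $\D\y_k$ is replaced by $B\D\y_k/\sqrt{\sigma_B}$ in (a) and (d). The bracket in \eqref{key} is then nonpositive. Moreover, convex functions with $L_g$-Lipschitz gradient satisfy
\[
\|\nabla g(\y')-\nabla g(\y)\|^2\le L_g\langle\nabla g(\y')-\nabla g(\y),\y'-\y\rangle
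\]
by \cite[Theorem 2.1.5]{Nes}. Hence $\sigma_B\|v\|^2\le L_g\langle v,u\rangle$, which gives \eqref{dual}. The rest of the proof is unchanged.

If instead (A4)(ii) is dropped, Lemma \ref{main} still holds with $\bar\gamma=\frac12$, so the assertions on $\D\y_k$ and $\D\lambda_k$ remain true. For compatible $w_0$, so does all of \eqref{rate}, with the $k$-dependent value $\zeta_1=\frac14(1-2\max_{i\le k}\gamma_i)$.
\end{remark}

\section{Counterexamples}\label{sec4}

In the examples below $m=l=1$, $A=0$, $b=0$, $G=1$ and $\sigma_B=1$, so (A1) holds. The parameters $\tau,\alpha,\beta$ are arbitrary subject to (A2), and in particular they may satisfy the stronger condition of \cite{BLGJ}. For (A3) it suffices that $f$ and $g$ be bounded below, since Lemma \ref{taylor} gives $g(\y)-\frac1{2L_g}\|\nabla g(\y)\|^2\ge g(\y-\nabla g(\y)/L_g)$.

\begin{example}[without (A4)(i)]\rm
Let $f=0$, $\gamma_k=0$, $\y=(z,t)\in\R^2$, $B=(1,0)$ and
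\[
g(z,t)=\tfrac12z^2+zt+d(t,[0,2])^2 .
\]
We may take $L_g=3$. Minimization over $t$ gives $\min_tg(z,t)=\frac14z^2+z-|z|\ge-4$, with a unique minimizer when $z\ne0$. Put $\omega_k=\lambda_k+(1-s)\beta z_k-1$. After $t$ is eliminated, \eqref{s5} minimizes $\frac{2\beta+1}{4}z^2-|z|-\omega_kz$. For $\omega_k\ne0$, this and \eqref{rel} give
\[
z_{k+1}=\mathrm{sign}(\omega_k)\,\frac{2(1+|\omega_k|)}{2\beta+1},\qquad \omega_{k+1}=\omega_k-s\beta z_{k+1}.
\]
Let $p=2/((2-s)\beta+1)$ and take the compatible starting point $\y_0=(p,-p/2)$, $\lambda_0=p/2$. Then $\omega_0=-s\beta p/2$, and by induction $\omega_k=(-1)^k\omega_0$ and $z_k=(-1)^kp$. Therefore $d(0,\partial\Lb(w_k))\ge|r_k|=p$ and $\|\D\y_k\|\ge2p$ for all $k\ge1$. The objective alternates between $p^2/4$ and $p^2/4-2p$. Each of (a)--(d) fails, however large $\beta$ is.
\end{example}

\begin{example}[without (A4)(ii)]\label{ex2}\rm
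We use the rule recommended in \cite[Remark 3.1]{BLGJ}:
\[
\gamma_k=\frac{\theta_{k-1}-1}{2\theta_k},\qquad\theta_k=\frac{1+\sqrt{1+4\theta_{k-1}^2}}{2},\qquad\theta_{-1}=1 .
\]
Since $\frac12\le\theta_k-\theta_{k-1}\le1$, we have $0<\frac12-\gamma_k\le\frac{2}{k+3}$. Let $B=1$, $g=0$ and $w_0=0$. Then $\y_k=\lambda_k=0$ for all $k$, and \eqref{s2} minimizes $f(x)+\frac12(x-x_k^{md})^2$. We prescribe the steps first and construct $f$ afterwards.

Let $a_0=0$ and, for $k\ge1$,
\[
a_k=k^{-1/4}+t_k,\qquad t_k=\sum_{i\ge2}\max\{0,\,1-2^{-i}|k-4^i|\}.
\]
The tents in this sum have disjoint supports. The $i$th contributes $\mathcal O(2^{-i})$ to both $\sum(t_{k+1}-t_k)^2$ and $\sum t_k^2/k$. Hence $a_k\le2$ and
\begin{equation}\label{steps}
\liminf a_k=0,\quad\limsup a_k=1,\quad\sum_{k\ge1}\Big((a_{k+1}-a_k)^2+\frac{a_k^2}{k}\Big)<\infty .
\end{equation}
Also $a_k\le2a_{k+1}$. Indeed, $k^{-1/4}\le1.2(k+1)^{-1/4}$, and on the descending side of the $i$th tent $t_k-t_{k+1}=2^{-i}\le0.6(k+1)^{-1/4}$.

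Put $x_k=a_0+\dots+a_k$ and $m_k=x_k+\gamma_ka_k$. Then $x_k\le m_k<x_{k+1}$ and $x_k\to\infty$. Choose a continuous, strictly increasing $\varphi:\R\to\R$ with $\varphi(x)=x-1$ for $x\le0$ and
\[
\varphi(x_{k+1})=m_k,\qquad\delta_k:=\int_{x_k}^{x_{k+1}}(m_k-\varphi(\xi))\,d\xi\le2^{-k}\qquad(k\ge0).
\]
Two linear pieces on each $[x_k,x_{k+1}]$ suffice, the first rising steeply almost to $m_k$. Define $f(x)=\int_0^x(\varphi(\xi)-\xi)\,d\xi$. The function $f(x)+\frac12(x-m_k)^2$ has derivative $\varphi(x)-m_k$, so its only minimizer is $x_{k+1}$. Thus Algorithm \ref{algo} generates exactly $\{x_k\}$.

Integration gives $f(x_{k+1})-f(x_k)=\gamma_ka_ka_{k+1}-\frac12a_{k+1}^2-\delta_k$. For $F_k=f(x_k)+\frac14a_k^2$ this reads
\[
F_k-F_{k+1}=\tfrac14(a_{k+1}-a_k)^2+(\tfrac12-\gamma_k)a_ka_{k+1}+\delta_k .
\]
The right side is summable by \eqref{steps}, so $F_k$ converges. Consequently $\{f(x_k)\}$ is bounded but does not converge. Since $|f'|\le4$ on $[0,\infty)$ and $f(x)=-x$ for $x\le0$, the function $f$ is bounded below, and (A3) holds. Finally,
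\[
\limsup|f'(x_{k+1})|=\limsup(a_{k+1}-\gamma_ka_k)=\tfrac12,\qquad\min_{1\le j\le k}a_j^2\ge k^{-1/2}.
\]
Again each of (a)--(d) fails.
\end{example}

\begin{example}[the starting point]\rm
Let $f(x)=e^{-x}$, $g=0$, $B=1$, $\gamma_k=0$, $x_0=0$, $\y_0=1$ and $\lambda_0=\beta+1$. Then (A1)--(A4) hold with $\underline L=0$, but $C_0=-\beta/2<0$, so \eqref{rate} is impossible. Thus (d) needs a condition on $w_0$. Here $x_{k+1}=x_k+e^{-x_{k+1}}$, which forces $x_k\to\infty$. Hence the boundedness of $\{w_k\}$, asserted in the proof of \cite[Theorem 3.1]{BLGJ}, does not follow from the assumptions.
\end{example}

\section{Concluding Remarks}\label{sec5}

The convergence theory of TAS-ADM reduces to the two equations \eqref{rel}, the identity \eqref{key} and a telescoping sum. It holds for $0<\tau+\alpha<2$ and does not depend on bounded iterates. The examples have two practical consequences. For nonconvex $g$, a large penalty cannot make up for a kernel of $B$. For general $f$, the Nesterov-type rule of Example \ref{ex2} should be capped at a constant below $\frac12$, which restores (A4)(ii).

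\end{document}
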